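# An $O(N^3\log\log N)$ time algorithm for the quality control station configuration problem, with a conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a serial line of $N$ unreliable machines, each of which may be followed by a quality control station (QCS) that removes all defective products. The QCSs and the production rate are to be chosen together to maximize the expected profit per time unit in steady state. For this model, which has no holding costs, Penn and Raviv gave an exact algorithm that uses $O(N^4)$ time and $O(N^2)$ space.

We solve the same problem deterministically in $O(N^3\log\log N)$ time and $O(N)$ space, counting arithmetic operations at unit cost as they do. We also show that an $O(N^{3-\varepsilon})$ time word RAM algorithm, even for deciding whether a positive profit is attainable, would decide satisfiability of nondeterministic branching programs with $n$ variables and size $2^{o(n)}$ in time $2^{(1-\Omega(\varepsilon))n}$. Unless such a satisfiability algorithm exists, the exponent 3 is optimal.

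*Keywords:* Quality control; Serial production line; Lower envelope; Fine-grained complexity

## 1. Introduction

A quality control station (QCS) in a production line has two effects. It saves the cost of further work on defective products, and it relieves the stations behind it, so that the line can be fed faster. The first effect has been studied since the work of Lindsay and Bishop [15]; see Raz [20] for a survey. Penn and Raviv [17,18] took both effects into account by maximizing the profit per time unit over the QCS configuration and the production rate. For a model with holding costs see [17], and for one with rework see Raviv [19].

For the model without holding costs, Penn and Raviv [18] showed that only $O(N^2)$ production rates need to be examined, where $N$ is the number of machines. They find the cheapest configuration for each rate in $O(N^2)$ time, and so obtain an exact algorithm with $O(N^4)$ time and $O(N^2)$ space [18, Theorem 4.5]. We know of no better published bound for this problem.

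In this paper we reduce the time to $O(N^3\log\log N)$ and the space to $O(N)$, in the same model (Theorem 4.3). We observe that, for a fixed rate, the dynamic program evaluates a lower envelope of line segments that are revealed one at a time. The orders of their slopes and of their endpoints can be read from lists that are sorted once for all rates. After this sorting, each rate takes $O(N\log\log N)$ time. Speedups of dynamic programs by envelopes and related matrix searching are familiar from lot sizing [3,9,22]. Our grouping of segments by the nodes of a binary tree follows Hershberger [12], and we use the dictionary of van Emde Boas [21]. For related offline matrix searching problems see Klawe [13] and Chan [7].

We then ask whether the exponent can be lowered again. We prove that a truly subcubic word RAM algorithm would beat exhaustive search by an exponential factor for satisfiability of nondeterministic branching programs of subexponential size (Theorem 5.3). This holds even if the algorithm only decides whether the line can be profitable, and hence for approximation within any factor. Branching program satisfiability was introduced as a basis for lower bounds by Abboud et al. [1]. We avoid the more common assumptions on $k$-SAT, 3SUM, all-pairs shortest paths and hypercliques, since refutations of these were announced in 2026 [4,8,10,16]. To our knowledge, those algorithms do not extend to general branching programs. The reduction itself is unconditional.

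The reduction borrows several ideas. Bringmann, Künnemann and Nusser [5] encode two choices in the coarse and fine parts of one real parameter. Lincoln, Vassilevska Williams and Williams [14] obtain hardness from layered walks that must return to their starting point, and Gawrychowski and Pokorski [11] prove a related bound for dynamic weighted interval scheduling. Sums of squares are used to enforce equalities in [2]. Adding an input to an occupied memory and removing it again is characteristic of catalytic computation [6].

Section 2 describes the model. Sections 3 and 4 give the algorithms for cost minimization and profit maximization. Section 5 contains the reduction, and Section 6 lists some open questions.

## 2. Preliminaries and notations

We use the model of [18]. Products enter the line at rate $a\ge0$ and visit the machines $M_1,\dots,M_N$ in order. Machine $M_i$ has mean processing time $x_i>0$ and cost $c_i$ per product. It leaves a non-defective product non-defective with probability $p_i$, and it never repairs a defective one. We take $p_i>0$, since otherwise nothing can be sold.

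A station $QC_i$ may be installed after $M_i$ to discard the defective products. It has mean inspection time $x'_i$, cost $c'_i$ per product and fixed cost $f'_i$ per time unit. A finished product earns $r_G$ if it is non-defective and incurs a penalty $r_B$ otherwise. All these data are nonnegative, and together they form a *QCS system*.

A *configuration* is the set $Y\subseteq\{1,\dots,N\}$ of installed QCSs. For $1\le i\le N+1$, let $L_i$ be the largest element of $Y\cup\{0\}$ that is smaller than $i$. Put $Q_i=p_1\cdots p_i$, so that $1=Q_0\ge Q_1\ge\dots\ge Q_N$. The flow into $M_i$ is $aQ_{L_i}$. The rate $a$ is *eligible* for $Y$ if
$$aQ_{L_i}x_i\le1\quad(1\le i\le N),\qquad aQ_{L_i}x'_i\le1\quad(i\in Y).$$
For an eligible rate, the cost per time unit, as given by the recursion (2)–(4) of [18], is
$$C(Y,a)=a\sum_{i=1}^NQ_{L_i}c_i+\sum_{i\in Y}\bigl(aQ_{L_i}c'_i+f'_i\bigr)+a\,(Q_{L_{N+1}}-Q_N)\,r_B .$$
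The profit is $P(Y,a)=aQ_Nr_G-C(Y,a)$.

The *cost minimization problem* asks, for a given $a$, for the least cost $C^*(a)$ and a configuration attaining it. We put $C^*(a)=\infty$ if $a$ is eligible for no configuration. The *profit maximization problem* asks for a pair $(Y,a)$ of largest profit.

The *arcs* of $Y$ are the pairs $(i,j)$ of consecutive elements of $\{0\}\cup Y\cup\{N+1\}$. Let $\bar c_j=c_1+\dots+c_j$, with $\bar c_0=0$. For $1\le j\le N$ define
$$z_j=\max\{x_1,\dots,x_j,x'_j\},\qquad T_j=\bar c_j+c'_j .$$
Also let $z_{N+1}=\max\{x_1,\dots,x_N\}$, $T_{N+1}=\bar c_N+r_B$ and $f'_{N+1}=0$.

**Observation 2.1.** *A rate $a$ is eligible for $Y$ if and only if $aQ_iz_j\le1$ for every arc $(i,j)$ of $Y$. In that case*
$$C(Y,a)=\sum_{(i,j)\text{ arc of }Y}\bigl[aQ_i(T_j-\bar c_i)+f'_j\bigr]-aQ_Nr_B. \tag{1}$$

**Proof.** The inequality for $(i,j)$ implies the constraints of all stations $M_h$ and $QC_h$ of the line with $L_h=i$. Conversely, let $a$ be eligible and let $(i,j)$ be an arc. Every machine $M_h$ with $h\le j$ has $L_h\le i$, so $aQ_ix_h\le aQ_{L_h}x_h\le1$. If $j\le N$, then also $aQ_ix'_j\le1$. Formula (1) follows by grouping the terms of $C(Y,a)$ by arcs. $\square$

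We call $1/(Q_iz_j)$ the *capacity* of the arc $(i,j)$. The largest eligible rate $U(Y)$ is the least capacity of an arc of $Y$.

In Sections 3 and 4, an arithmetic operation or comparison on the data takes unit time, as do the usual operations on indices of $O(\log N)$ bits. Logarithms are to base 2, and we assume $N\ge4$.

## 3. The cost minimization problem

Throughout this section, the numbers $z_j$ and the numbers $T_j$ are assumed to have been sorted. Neither order depends on the rate.

Fix $a>0$. Let $l_j$ be the least $i\in\{0,\dots,N\}$ with $aQ_iz_j\le1$, or $N+1$ if there is none. Since the $Q_i$ are monotone, one merge with the sorted $z_j$ gives all the $l_j$ in $O(N)$ time. By Observation 2.1, $C^*(a)=G_0-aQ_Nr_B$, where $G_{N+1}=0$ and
$$G_i=-aQ_i\bar c_i+\min_{j:\ l_j\le i<j}\lambda_j(Q_i),\qquad \lambda_j(\xi)=aT_j\,\xi+f'_j+G_j. \tag{2}$$
An empty minimum is $\infty$. Thus each $j$ with $G_j<\infty$ supplies a line $\lambda_j$ that may be used for an interval of indices $i$. Its intercept is known only once $G_j$ has been computed. The *rank* of its slope, that is, the position of $T_j$ among the distinct values of $T$, is known in advance.

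We will apply the following *envelope problem* at two scales. There are $n=O(N)$ closed intervals $I_0,\dots,I_{n-1}$, called *cells*, with $\max I_t\le\min I_{t+1}$. A cell may be a single point. There are $m=O(N)$ lines, each a copy of some $\lambda_j$. Each line has a *lifetime* $[s,e]$, where $0\le s\le e<n$, and is *alive* at the steps $s,\dots,e$. The line and its lifetime are revealed no later than the start of step $s$.

At step $t$ we must output a *representative list* $W_t$. This is a list of lines alive at $t$ whose pointwise minimum on $I_t$ equals that of all lines alive at $t$.

A *hull* is a doubly linked list of lines with strictly decreasing slopes, in which the crossing points of consecutive lines strictly increase. A line in a list is *redundant* if it has two neighbors and is nowhere below their minimum. We use two operations on hulls.

* *Insert* $\lambda$. Locate the slope of $\lambda$ in the hull. If a line of equal slope is present, stop if that line is no higher than $\lambda$, and delete it otherwise. If $\lambda$ would be redundant, stop. Otherwise link it in, and delete its neighbor on either side for as long as that neighbor is redundant. This is the standard insertion into a convex chain, in dual form. The result is a hull whose minimum is that of $\lambda$ and the old hull.
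* *Advance to* $\xi$. While there are at least two lines and the first two cross at a point $\le\xi$, report the first line and delete it. Then report the first remaining line, if any, without deleting it.

At most $O(\log N)$ hulls, holding $O(N)$ lines in total, will exist at any time. To locate slopes we keep one dictionary with keys (hull number, rank), drawn from a universe of size $O(N\log N)$.

The structure of [21] maintains a subset of $\{1,\dots,u\}$ under insertions, deletions, and predecessor and successor queries. It uses $O(u)$ space and $O(\log\log u)$ time per operation, and can be set up within $O(u\log\log u)$ time. We cut our universe into $O(N)$ groups of $\lceil\log N\rceil$ consecutive keys. The keys present in each group are kept in a balanced search tree, and the nonempty groups are kept in the structure of [21]. The resulting dictionary takes $O(N)$ space and $O(\log\log N)$ time per operation.

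A *forward sweep* starts with an empty hull. At step $t$ it inserts the lines whose lifetimes begin at $t$, and then advances to $\max I_t$.

**Proposition 3.1.** *If all lifetimes end at the last cell, a forward sweep reports representative lists of total length at most $n+m$, in $O(n+m\log\log N)$ time.*

**Proof.** We claim that, after the insertions of step $t$, the minimum of the hull agrees on $[\min I_t,\infty)$ with that of all lines inserted so far. Insertions preserve this property. A line deleted while advancing to $\xi=\max I_t$ is nowhere below its successor on $[\xi,\infty)$, and $\xi\le\min I_{t+1}$. The claim follows by induction.

Because the crossing points increase, no unreported line of the hull is below the last reported line anywhere on $(-\infty,\xi]$. Hence the reported list is representative. Every line is inserted once and deleted at most once, and at each step all but at most one of the reported lines are deleted. This gives both bounds. $\square$

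If instead all lifetimes begin at the first cell, then all lines are known at the outset. We can substitute $-\xi$ for $\xi$, process the cells from right to left, and store the lists. This *backward sweep* satisfies the same bounds. Every sweep empties its hull when it ends.

**Algorithm 3.2.** (*Envelope Algorithm*).

Input: *An envelope problem in which $n$ is a power of two.*

Output: *A representative list $W_t$ at each step $t$.*

1. Take a complete binary tree whose leaves are the cells. When a line with lifetime $[s,e]$ is revealed, assign it to the lowest common ancestor of the leaves $s$ and $e$.
2. For each internal node $v$, run a forward sweep over the cells of its left child as the steps reach them. A line assigned to $v$ enters this sweep at its step $s$.
3. On reaching the first cell of the right child of $v$, run a complete backward sweep over the cells of that child and store its lists. A line assigned to $v$ enters this sweep at its cell $e$.
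4. Let $W_t$ consist of the lines assigned to leaf $t$ and the lists reported for cell $t$ by the sweeps of its proper ancestors.

**Proposition 3.3.** *Algorithm 3.2 outputs representative lists of total length at most $n\log n+2m$. It takes $O(n\log 2n+m\log\log N)$ time and, apart from the dictionary, $O(n\log 2n+m)$ space.*

**Proof.** The lifetime of a line assigned to an internal node $v$ consists of a suffix of the cells of the left child and a prefix of the cells of the right child. In particular, all lines of $v$ are known when its backward sweep begins. By Proposition 3.1, the sweeps of $v$ represent, on each cell below $v$, the lines of $v$ alive there. Every line alive at $t$ is assigned to leaf $t$ or to an ancestor of it. Hence $W_t$ is representative.

A node with $n_v$ cells and $m_v$ lines reports at most $n_v+2m_v$ lines in $O(n_v+m_v\log\log N)$ time. Summing over the nodes gives the bounds. A lowest common ancestor is determined by the highest bit in which $s$ and $e$ differ, which is found in constant time from one table of size $O(N)$ shared by all runs. At most $\log n+1$ hulls exist at once. $\square$

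Applied directly to (2), this algorithm would spend $N\log N$ time on the tree. We therefore apply it first to blocks of indices and then inside each block.

**Algorithm 3.4.** (*Cost Minimization Algorithm*).

Input: *A QCS system, the sorted lists of the $z_j$ and the $T_j$, and a rate $a>0$.*

Output: *$C^*(a)$ and, if it is finite, an optimal configuration.*

Let $b$ be the least power of two with $b\ge\log N$, and let $n$ be the least power of two with $nb\ge N+1$. Put $\xi_t=Q_{N-t}$ for $0\le t\le N$, and $\xi_t=1$ for $N<t<nb$. Divide the *times* $0,\dots,nb-1$ into $n$ blocks of length $b$.

We use one *outer* run of Algorithm 3.2, with one cell per block. This cell extends from the first to the last $\xi_t$ of the block. Each block also has an *inner* run, whose cells are its $b$ points $\xi_t$.

To *release* $\lambda_j$, do nothing if $G_j=\infty$ or $l_j\ge j$. Otherwise consider the time interval $[N-j+1,\,N-l_j]$. The blocks wholly contained in it, if any, form the lifetime of a copy of $\lambda_j$ in the outer run. At most two pieces of the interval remain, each inside one block. Each piece is the lifetime of a copy in the inner run of that block. Copies wait in buckets until their first step.

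Compute the $l_j$ and release $\lambda_{N+1}$. Then treat the blocks in order as follows.

1. Perform the outer step of the block. Give the lines of its output to the inner run, with the whole block as their lifetime.
2. For each time $t$ of the block, perform the inner step. If $t\le N$, put $i=N-t$ and compute $G_i$ by (2), minimizing only over the list just output. Record a minimizing $j$, and release $\lambda_i$ if $i\ge1$.

Return $G_0-aQ_Nr_B$ and, if it is finite, the configuration obtained by following the recorded minimizers from $0$.

**Proposition 3.5.** *Given the two sorted lists, Algorithm 3.4 solves the cost minimization problem in $O(N\log\log N)$ time and $O(N)$ space.*

**Proof.** The $\xi_t$ are nondecreasing, so the cells are ordered as required. The line $\lambda_j$ is released before time $N-j+1$, hence before any of its copies is needed. For $i=N-t$, the copies created at its release cover time $t$ exactly when $l_j\le i<j$. The outer list represents the outer copies on an interval containing every $\xi_t$ of the block. Thus the inner list at time $t$ attains the minimum in (2), and correctness follows by induction on $t$.

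The outer run has at most $N+1$ lines, and $n\log 2n=O(N)$. By Proposition 3.3, it takes $O(N\log\log N)$ time and outputs $O(N)$ lines in total. The inner runs receive these lines and at most $2(N+1)$ others. Together they therefore take
$$O(nb\log 2b+N\log\log N)=O(N\log\log N)$$
time. This also bounds the time for evaluating their lists.

Only the outer run and one inner run exist at any moment. Each uses $O(N)$ space and $O(\log N)$ hulls, and the buckets hold $O(N)$ copies. $\square$

## 4. The profit maximization problem

Let $\mathcal Z$ be the set of distinct values among $z_1,\dots,z_{N+1}$, and let $K=|\mathcal Z|\le N+1$. The following is the bottleneck argument of [18, Observation 4.2 and Proposition 4.3], expressed through Observation 2.1.

**Observation 4.1.** *Either $(\emptyset,0)$ is optimal, or some optimal solution has rate $1/(Q_iz)$ with $0\le i\le N$ and $z\in\mathcal Z$.*

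**Proof.** For fixed $Y$, the profit is affine in $a$ on $[0,U(Y)]$, so it is maximized at an endpoint. At the left endpoint, $P(Y,0)\le0=P(\emptyset,0)$. The right endpoint is the capacity of an arc. $\square$

**Algorithm 4.2.** (*Profit Maximization Algorithm*).

Input: *A QCS system.*

Output: *A pair $(Y,a)$ of maximum profit.*

1. Compute all $Q_i$, $\bar c_i$, $z_j$ and $T_j$. Sort the $z_j$ and the $T_j$. Take $(\emptyset,0)$ as the incumbent solution.
2. For each $i\in\{0,\dots,N\}$ and $z\in\mathcal Z$, run Algorithm 3.4 with $a=1/(Q_iz)$. If $aQ_Nr_G-C^*(a)$ exceeds the profit of the incumbent, replace the incumbent by the returned configuration and $a$.
3. Return the incumbent.

**Theorem 4.3.** *Algorithm 4.2 solves the profit maximization problem in $O(N)$ space and $O(KN^2\log\log N)$ time. In particular, it takes $O(N^3\log\log N)$ time on every QCS system.*

**Proof.** Correctness follows from Observation 4.1 and Proposition 3.5. Step 1 takes $O(N\log N)$ time. Step 2 makes $K(N+1)$ calls of $O(N\log\log N)$ time each. The rates are generated one at a time, and the calls share their workspace. $\square$

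## 5. The profitability problem

The *profitability problem* asks whether a QCS system has a solution with $P(Y,a)>0$. In this section the data are rational, and running times refer to the word RAM.

A *nondeterministic branching program* on $n$ Boolean variables is a directed graph with a start node $0$ and an accepting node $1$. Each edge is labeled by a literal or by the constant *true*. The program is *satisfiable* if some assignment makes all labels true along some path from $0$ to $1$. Its *size* $S$ is its number of nodes plus its number of edges. We number the nodes by integers in $\{0,\dots,S-1\}$. After discarding unused variables, $n\le S$. Every Boolean formula over $\wedge,\vee,\neg$ can be written as such a program of linear size.

We pass through an intermediate problem. A *layered system* consists of a positive integer $\rho$ and $J\ge2$ nonempty layers of *items*. Each item $v$ has integer labels $\mathrm{in}(v)$ and $\mathrm{out}(v)$ and an integer weight $w(v)$. A *selection* $v_1,\dots,v_J$ takes one item from each layer. Its *gaps* and its *value* are
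$$g_\ell=\mathrm{out}(v_\ell)-\mathrm{in}(v_{\ell+1})\quad(1\le\ell<J),\qquad V=\rho\min_\ell g_\ell-\sum_{\ell=1}^Jw(v_\ell).$$

**Proposition 5.1.** *Consider a layered system with $N-1$ items. Let $\Lambda$ be an integer that bounds $J$, $\rho$, and the absolute values of all labels and weights. In $N(\log N\Lambda)^{O(1)}$ time one can construct a QCS system with $N$ machines that is profitable if and only if some selection has $V\ge0$. In this system $c_i=c'_i=0$ and $x_i=\frac12$ for all $i$, and all data are rationals of $O(\log\Lambda)$ bits.*

**Proof.** Put $F=4\Lambda^2$, $H=100\Lambda^4$ and $\gamma=\Lambda/H$. Then $\gamma\le1/(100J)$. Number the items $1,\dots,N-1$ by layer, and within a layer by nondecreasing $\mathrm{out}$. For an item $v$ of layer $\ell$ set
$$\frac1{Q_v}=(\ell+1)\Bigl(1+\frac{\mathrm{out}(v)}H\Bigr),\qquad
x'_v=\begin{cases}\frac12,&\ell=1,\\ \ell\,\bigl(1+\mathrm{in}(v)/H\bigr),&\ell\ge2,\end{cases}\qquad f'_v=F+w(v).$$
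For the end of the line set
$$\frac1{Q_N}=2(J+2),\qquad x'_N=J+\tfrac12,\qquad f'_N=\rho H-JF-\tfrac12,\qquad r_G=r_B=\frac{\rho H}{Q_N}.$$
All fixed costs are positive. Since $(2J+3)\gamma\le1$, the sequence $1=Q_0,Q_1,\dots,Q_N$ is nonincreasing, so we may take $p_i=Q_i/Q_{i-1}$. Moreover, $Q_i\ge2Q_N$ for $i<N$, and $z_j=x'_j$ for $j\le N$.

If $N\notin Y$, then $P(Y,a)\le ar_G(2Q_N-Q_{L_{N+1}})\le0$. So let $N\in Y$. Then
$$P(Y,a)=\rho H(a-1)+\tfrac12+JF-\sum_{v\in Y\setminus\{N\}}\bigl(F+w(v)\bigr). \tag{3}$$
Consider an arc from an item $u$ to an item $v$ of the next layer, and let $g=\mathrm{out}(u)-\mathrm{in}(v)$. Its capacity is $\hat a=1+g/(H+\mathrm{in}(v))$. Hence
$$\hat a\le1+3\gamma,\qquad |\rho H(\hat a-1)-\rho g|\le\frac{2\Lambda^3}{H-\Lambda}<\frac12. \tag{4}$$
There are three cases.

*Case 1: $Y$ misses a layer $\ell$.* The arc $(i,j)$ that passes over this layer has $1/Q_i\le\ell(1+\gamma)$ and $z_j\ge(\ell+\frac12)(1-\gamma)$. Thus
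$$a\le\Bigl(1-\frac1{2J+1}\Bigr)(1+3\gamma)\le1-\frac1{4J}.$$
By (3), $P(Y,a)\le-H/(4J)+\frac12+JF<0$.

*Case 2: $Y$ meets every layer and contains more than $J$ items.* Some arc joins layers 1 and 2, so (4) gives $\rho H(a-1)<2\Lambda^2+\frac12$. Since $\Lambda\ge J\ge2$,
$$P(Y,a)<2\Lambda^2+1+JF-(J+1)(F-\Lambda)\le1+\Lambda-\Lambda^2<0.$$

*Case 3: $Y\setminus\{N\}$ is a selection.* The arcs $(0,v_1)$ and $(N,N+1)$ have capacity at least 2. The arc $(v_J,N)$ has capacity at least $(1+\frac1{2J+1})(1-\gamma)\ge1+3\gamma$. Therefore $U(Y)$ is the least capacity of an arc between consecutive layers. By (3) and (4), the best profit of $Y$ is $P(Y,U(Y))$, and it lies strictly between $V$ and $V+1$. As $V$ is an integer, this profit is positive exactly when $V\ge0$. $\square$

We next encode a branching program in a layered system. An assignment is split into thirds $s$, $t$ and $d$, and a single item holds little more than one third. The least gap, which corresponds to the production rate, records $s$ and $t$. The items pass along a vector that moves from $s+t$ in steps of $d$, and the weights force these steps to be equal.

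**Proposition 5.2.** *Fix an integer $k\ge1$. From a nondeterministic branching program with $n$ variables and size $S$, one can construct a layered system that has a selection with $V\ge0$ if and only if the program is satisfiable. The number of items and the construction time are at most $2^{(1+2/k)n/3}S^{O(k)}$. All numbers in the system are polynomially bounded in the number of items.*

**Proof.** Add unused variables to obtain $3kh$ variables, where $h=\lceil n/(3k)\rceil$. Let $D=2^h$ and $A=\{0,\dots,D-1\}^k$. An assignment is then a triple $(s,t,d)\in A^3$. Its *$i$th part* $(s_i,t_i,d_i)$ gives the values of $3h$ variables.

*The layers.* There are $J=2k(S+1)+4$ layers. The items of each of the layers $1$, $2$, $J-1$ and $J$ are the vectors of $A$. We write $s$, $t$, $t'$ and $s'$, respectively, for the items selected there.

The other layers come in pairs, a *work layer* followed by a *mirror layer*. There is one pair for each *stage* $(\kappa,i)$, where $1\le\kappa\le S+1$ and $1\le i\le k$, in lexicographic order. We first give the items vector labels $\mathrm{In},\mathrm{Out}\in\mathbb Z^{k+2}$.

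A work item of stage $(\kappa,i)$ is a tuple $(y,\varphi,\varphi',\sigma,\delta)$. Here $y\in\{0,\dots,(S+2)D\}^k$, the entries $\varphi,\varphi'$ are nodes of the program, and $\sigma,\delta\in\{0,\dots,D-1\}$. Put
$$\tau=y_i-\sigma-(\kappa-1)\delta .$$
The tuple is included if $0\le\tau<D$ and at least one of the following holds:

* $\varphi'=\varphi$;
* $\kappa\le S$, and some edge from $\varphi$ to $\varphi'$ is labeled by *true* or by a literal of the $i$th part that $(\sigma,\tau,\delta)$ makes true.

Obtain $y'$ from $y$ by replacing $y_i$ with $y_i+\delta$ if $\kappa\le S$, and with $\tau$ if $\kappa=S+1$. The vector $y'$ lies in the same range as $y$, because $y_i+\delta=\tau+\sigma+\kappa\delta$. The labels of the item are
$$\mathrm{In}=-(y,0,\varphi),\qquad\mathrm{Out}=(y',\,y'_i-\sigma,\,\varphi').$$
Its *charge* is $\delta^2$ if $\kappa\le S$, and $-S\delta^2$ if $\kappa=S+1$. Items outside the work layers have charge zero.

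A mirror item of stage $(\kappa,i)$ is a pair $(u,\varphi)$, where $u\in\{-D,\dots,(S+2)D\}^k$ and $\varphi$ is a node. Its labels are
$$\mathrm{In}=(u,u_i,\varphi),\qquad\mathrm{Out}=-(u,0,\varphi).$$
Item $t$ of layer 2 has $\mathrm{Out}=-(t,0,0)$, and item $t'$ of layer $J-1$ has $\mathrm{In}=-(t',0,1)$.

Call a selection *consistent* if $s'=s$, $t'=t$ and
$$\mathrm{Out}(v_\ell)-\mathrm{In}(v_{\ell+1})=(s,0,0)\qquad(2\le\ell\le J-2). \tag{5}$$
Let $E$ be the total charge of a selection. Always $E\ge-kSD^2$.

*Claim: the program is satisfiable if and only if some consistent selection has $E\le0$.*

We first spell out (5). For $\ell=2$, it says that the first work item has $y=s+t$ and $\varphi=0$. Between a work item and its mirror item, it says that $u=y'-s$, that $\sigma=s_i$, and that the mirror item carries the node $\varphi'$. After a mirror item, it says that the next work item starts with the vector $u+s=y'$ and the node $\varphi'$. For $\ell=J-2$, it says in the same way that the last work item has $y'=t'$ and $\varphi'=1$.

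Take a consistent selection. Let $\delta_{\kappa i}$ be its value of $\delta$ at stage $(\kappa,i)$, and put $d_i=\delta_{S+1,i}$. Following the $i$th coordinate through all stages gives
$$t_i=t'_i=s_i+t_i+\sum_{\kappa=1}^S\delta_{\kappa i}-s_i-Sd_i .$$
Hence $\sum_{\kappa\le S}\delta_{\kappa i}=Sd_i$, and so
$$E=\sum_{i=1}^k\Bigl(\sum_{\kappa=1}^S\delta_{\kappa i}^2-Sd_i^2\Bigr)=\sum_{i=1}^k\sum_{\kappa=1}^S(\delta_{\kappa i}-d_i)^2 .$$
If $E\le0$, then every $\delta_{\kappa i}$ equals $d_i$. At stage $(\kappa,i)$ we then have $y_i=s_i+t_i+(\kappa-1)d_i$, so $(\sigma,\tau,\delta)=(s_i,t_i,d_i)$. Every change of node therefore follows an edge whose label is true under the single assignment $(s,t,d)$. The nodes lead from $0$ to $1$, so the program is satisfiable.

Conversely, let $(s,t,d)$ satisfy the program along a simple path, which has at most $S$ edges. Select $s'=s$ and $t'=t$. Start with $y=s+t$ and $\varphi=0$, and use $\sigma=s_i$ and $\delta=d_i$ at every stage $(\kappa,i)$. Then $\tau=t_i$ at each such stage. Traverse the $\kappa$th edge of the path at stage $(\kappa,i)$, where $i$ is the part containing its variable, or $i=1$ if its label is *true*. At all other stages keep the node. Take the mirror items with $u=y'-s$. All these items exist, the selection is consistent, and $E=0$. This proves the claim.

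*Integer labels.* Let $B=(2S+5)D$, $\Theta=B^k$ and $\Gamma=J\Theta$. For an integer vector $y$, write $\langle y\rangle=\sum_jy_jB^{j-1}$. If all $|y_j|<B$, then $\langle y\rangle=0$ only for $y=0$. This applies to the difference of the two sides of (5), and to the difference of two vectors of $A$. Also $0\le\langle t\rangle<\Theta$ for $t\in A$. Define the labels as follows.

| Layer | $\mathrm{in}$ | $\mathrm{out}$ |
|---|---|---|
| $1$ | $0$ | $\Gamma\langle s\rangle$ |
| $2$ | $-\langle t\rangle$ | $\Gamma\langle\mathrm{Out}\rangle+\Theta$ |
| $3,\dots,J-2$ | $\Gamma\langle\mathrm{In}\rangle$ | $\Gamma\langle\mathrm{Out}\rangle+\Theta$ |
| $J-1$ | $\Gamma\langle\mathrm{In}\rangle$ | $\langle t'\rangle$ |
| $J$ | $-\Gamma\langle s'\rangle$ | $0$ |

Every gap has the form $g_\ell=\Gamma\alpha_\ell+\beta_\ell$ with $0\le\beta_\ell\le\Theta$, where
$$(\alpha_\ell,\beta_\ell)=\begin{cases}(\langle s\rangle,\langle t\rangle),&\ell=1,\\ (\langle\mathrm{Out}(v_\ell)-\mathrm{In}(v_{\ell+1})\rangle,\ \Theta),&2\le\ell\le J-2,\\ (\langle s'\rangle,\langle t'\rangle),&\ell=J-1.\end{cases}$$
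Thus a selection is consistent exactly when all $\alpha_\ell$ are equal and $\langle t\rangle=\langle t'\rangle$.

Let $g=\min_\ell g_\ell$, and consider the integer
$$\Pi=\sum_{\ell=1}^{J-1}(g_\ell-g)-(J-3)(\Theta-\langle t\rangle).$$
If the $\alpha_\ell$ are not all equal, some $g_\ell-g$ is at least $\Gamma-\Theta$, and so $\Pi\ge\Gamma-(J-2)\Theta>0$. If they are all equal, put $\beta=\min\{\langle t\rangle,\langle t'\rangle\}$. Then
$$\Pi=(J-2)(\langle t\rangle-\beta)+(\langle t'\rangle-\beta).$$
Consequently $\Pi=0$ for consistent selections, and $\Pi\ge1$ for all others.

*Weights.* Let $\mu=kSD^2+1$ and $\rho=\mu(J-1)$. Give each item $v$ the weight $\mu(\mathrm{out}(v)-\mathrm{in}(v))$ plus its charge. From the weight of item $t$ of layer 2, subtract $\mu(J-3)(\Theta-\langle t\rangle)$. Since
$$\sum_{\ell=1}^J\bigl(\mathrm{out}(v_\ell)-\mathrm{in}(v_\ell)\bigr)=\sum_{\ell=1}^{J-1}g_\ell,$$
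the value of a selection is $V=-\mu\Pi-E$. An inconsistent selection has $V\le-\mu+kSD^2<0$, and a consistent one has $V=-E$. The claim now gives the required equivalence.

*Size.* Each layer has at most $S^2D^2((S+4)D)^k$ items, and
$$D^{k+2}\le2^{k+2}\,2^{(1+2/k)n/3}.$$
Listing and testing the tuples gives the stated size and time bounds. Every number in the system is at most $(SD)^{O(k)}$ in absolute value, while one mirror layer already has at least $(SD)^k$ items. $\square$

**Theorem 5.3.** *Let $0<\varepsilon\le1$. Suppose that the profitability problem can be decided in $O(N^{3-\varepsilon})$ time on a word RAM, at least for systems with $c_i=c'_i=0$, equal machine times and rational data of $O(\log N)$ bits. Then satisfiability of nondeterministic branching programs with $n$ variables and size $S$ can be decided in time*
$$2^{(1-\varepsilon/6)n}\,S^{O(1/\varepsilon)}.$$
*The same conclusion holds if, on these systems and within this time, one can find a solution whose profit approximates the optimum within any finite factor.*

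**Proof.** Take $k=\lceil12/\varepsilon\rceil$ and apply Propositions 5.2 and 5.1. The resulting QCS system has the stated form, is profitable exactly when the program is satisfiable, and has
$$N\le2^{(1+\varepsilon/6)n/3}S^{O(1/\varepsilon)}.$$
It is constructed within the same bound. The first assertion follows from $(1+\varepsilon/6)(1-\varepsilon/3)\le1-\varepsilon/6$.

An approximation algorithm returns a profitable configuration $Y$ whenever one exists. On the constructed systems, the sign of $P(Y,U(Y))$ can be computed in $N(\log N)^{O(1)}$ time. So such an algorithm decides their profitability. $\square$

On the systems of this reduction, all $\bar c_i$ vanish and $T_j=0$ for $j\le N$. Each finite $G_i$ is therefore a sum of fixed costs and one term $aQ_jr_B$. Algorithm 4.2 then handles only rationals of $O(\log N)$ bits, and takes $N^3(\log N)^{O(1)}$ time on a word RAM. Thus the upper bound and the conditional lower bound give the same exponent in the same model.

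## 6. Discussion

The profit maximization problem of Penn and Raviv can be solved exactly in $O(N^3\log\log N)$ time and linear space. Any fixed improvement of the exponent on a word RAM would give an exponential saving for satisfiability of all nondeterministic branching programs of size $2^{o(n)}$. We prove no unconditional lower bound, and Theorem 5.3 does not exclude saving subpolynomial factors. In particular, we do not know whether the factor $\log\log N$ can be removed.

The hard systems rely on slow inspection stations with many different inspection times. When the number $K$ of distinct $z_j$ is bounded, Theorem 4.3 already gives $O(N^2\log\log N)$ time. It remains to determine the complexity when only machines can be bottlenecks, and to see how much of the method carries over to lines with rework [19].
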